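# HOW FAST CAN A SAMPLE POINT KERNEL DENSITY ESTIMATE CONVERGE IN $L_1$?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giving each observation its own bandwidth $h(X_i)$ is known to reduce the pointwise bias of a kernel density estimate. We ask how much it can reduce the expected $L_1$ error when $h$ is any measurable function, chosen with full knowledge of the density. The fastest rate attained at any density on $\mathbb R^d$ is $n^{-1/2}$ for $d=1$ and $n^{-(3-\sqrt5)/2}$ for $d=2$. For $d\ge3$ it is $n^{-2/(d+4)}$, the fixed bandwidth rate. With bandwidth matrices, that rate can be beaten exactly when the windows are allowed an axis ratio of at least $\sqrt{d-1}$. We also find the exact order of the best error for the normal density in every dimension, and for Student densities.

***Index Terms*** — Variable kernel estimate, square root law, universal lower bound, subharmonic function.

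***AMS Classification***: 62G07, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. Throughout, the kernel $K$ is a bounded radial probability density that vanishes outside the unit ball. With the best fixed bandwidth, the kernel estimate of a smooth light-tailed density has expected $L_1$ error of order $n^{-2/(d+4)}$. On the line, Devroye and Penrod (1984) show that no density at all is estimated at a faster rate.

There are two classical ways of varying the bandwidth. *Balloon estimates* let it depend on the point of estimation. *Sample point estimates*, which go back to Breiman, Meisel and Purcell (1977), are defined by
$$f_{n,h}(x)=\frac1n\sum_{i=1}^n\frac1{h(X_i)^d}K\Big(\frac{x-X_i}{h(X_i)}\Big).\tag{1.1}$$
Berlinet, Biau and Rouvière (2005) select a bandwidth function of either kind from a parameterized family. They bound the resulting error by a multiple of the best error in the family, plus a term of order $\log n/\sqrt n$. What such an inequality delivers depends on how small the best error is. For balloon estimates it is $O(n^{-1/2})$ on a large class of densities on $[0,1]$ (Devroye and Lugosi, 2000). We study the corresponding quantity for (1.1),
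$$\varepsilon_n(f)=\inf_{h:\mathbb R^d\to(0,\infty)}\mathbf E\Big\{\int|f_{n,h}-f|\Big\},$$
where the infimum is over all measurable functions.

The local theory suggests a large gain. The square root law $h\propto f^{-1/2}$ of Abramson (1982), suitably clipped (McKay, 1993), has pointwise error of order $n^{-4/(d+8)}$. Jones, McKay and Hu (1994) reduce the bias further. Giné and Sang (2013) obtain Abramson's rate, up to a logarithm, uniformly on bounded sets where $f$ stays away from zero, in every dimension.

On the other hand, the tails of $f$ can spoil the unclipped law, both pointwise (Terrell and Scott, 1992; Hall, Hu and Marron, 1995) and in integrated squared error (Hall, 1992). These negative results concern that particular rule. Sain and Scott (1996) optimize over binned bandwidth functions and report a bias that remains of second order. We know of no earlier analogue of the Devroye–Penrod bound that covers all functions $h$.

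We prove such a bound, with the best possible exponent in every dimension. The answer is governed by the existence of bounded subharmonic functions, the same property that separates transient from recurrent random walks.

Section 2 states the basic inequalities and Section 3 the main results. Exact rates for particular densities are given in Section 4. The proofs are collected in Section 5.

## 2 Inequalities valid for every bandwidth

It is convenient to allow matrices from the start. For a measurable map $H$ from $\mathbb R^d$ to the invertible $d\times d$ matrices, put
$$f_{n,H}(x)=\frac1n\sum_{i=1}^n\frac{K\big(H(X_i)^{-1}(x-X_i)\big)}{|\det H(X_i)|},\qquad J_n(H)=\mathbf E\Big\{\int|f_{n,H}-f|\Big\}.$$
Write $h=\|H\|$ for the operator norm. We say that $H$ has *axis ratio at most* $\kappa$ if $\|H\|\,\|H^{-1}\|\le\kappa$ everywhere, and we let $\varepsilon_n^\kappa(f)$ be the infimum of $J_n(H)$ over such $H$. Since $K$ is radial, $\varepsilon^1_n=\varepsilon_n$.

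We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants that may depend on $f,K,d,\kappa$, but not on $n$, on $H$, or on the radius $R$ below. The notation $a_n\asymp b_n$ means $c\le a_n/b_n\le C$ for large $n$.

Let $X$ and $Z$ be independent with densities $f$ and $K$. The mean $f_H=\mathbf Ef_{n,H}$ is the density of $Y=X+H(X)Z$. By Jensen's inequality, the bias $B(H)=\int|f_H-f|$ is at most $J_n(H)$. Hence, for every bounded measurable $\varphi$,
$$\mathbf E\{\varphi(Y)-\varphi(X)\}\le\|\varphi\|_\infty J_n(H).\tag{2.1}$$
If $\varphi$ is subharmonic and the bandwidth is scalar, every value of $X$ contributes a nonnegative amount to the left side. Smoothing in one region then cannot be offset by smoothing in another.

To measure the amount of smoothing, fix $r\ge2$ so large that $E_0=\{x:|x|\le r,\ f(x)\le r\}$ has probability at least $1/2$, and set
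$$a(H)=\int_{E_0}\min(h^2,1)\,f.$$
The first proposition gives the cost of smoothing too little, and the second the cost of smoothing too much.

**Proposition 2.1** *For every density $f$, every $H$ and every $n$,*
$$J_n(H)\ge cn^{-1/2}\qquad\text{and}\qquad J_n(H)^2\big(1+n\,a(H)^{d/2}\big)\ge c.$$

**Proposition 2.2** *Let $f$ be any density, and put $\tau(R)=\mathbf E\{(R/|X|)^2\mathbf 1_{[|X|>R]}\}$.*

*(i) If $H$ has axis ratio at most $\kappa<\sqrt{d-1}$, or if $f$ has compact support, then $a(H)\le CJ_n(H)$.*

*(ii) For scalar bandwidths and all $R\ge r$,*
$$a(h)\le\begin{cases}CR\,\big(J_n(h)+\mathbf P\{|X|>R\}\big)&\text{if }d=1,\\ C\big(J_n(h)\log R+\tau(R)\big)&\text{if }d=2.\end{cases}$$

Both right sides in (ii) are at least $cn^{-1/2}$. When they are substituted in Proposition 2.1, the term 1 can therefore be absorbed. Letting $J_n(h)$ decrease to $\varepsilon_n=\varepsilon_n(f)$, we get, for all $R\ge r$,
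$$n^2\varepsilon_n^4\,R\,\big(\varepsilon_n+\mathbf P\{|X|>R\}\big)\ge c\qquad(d=1),\tag{2.2}$$
$$n\,\varepsilon_n^2\,\big(\varepsilon_n\log R+\tau(R)\big)\ge c\qquad(d=2).\tag{2.3}$$

A polynomial gain thus requires heavy tails. In the plane they must be so heavy that they are themselves hard to estimate. The next proposition quantifies this in terms of
$$\omega_n(s)=\min\big(s,\sqrt{s/n}\big).$$

**Proposition 2.3** *For every density on $\mathbb R^2$ and every $n$,*
$$\sum_{j\in\mathbb Z}\omega_n\big(\tau(e^j)\big)\le C\varepsilon_n(f).$$

## 3 The best rate of a sample point estimate

**Theorem 3.1** *Let*
$$\theta_1=\frac12,\qquad\theta_2=\frac{3-\sqrt5}2=0.3819\ldots,\qquad\theta_d=\frac2{d+4}\quad(d\ge3).$$
*Every density $f$ on $\mathbb R^d$ satisfies*
$$\limsup_{n\to\infty}n^{\theta_d}\varepsilon_n(f)>0,$$
*and for $d\ne2$ the limit inferior is positive as well. In every dimension there is a density with $\varepsilon_n(f)\asymp n^{-\theta_d}$.*

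No smoothness or tail condition is imposed. The irrational exponent in the plane comes from balancing (2.3) at one sample size against Proposition 2.3 at a smaller one.

The change of behavior between dimensions two and three is a special case of a threshold on the shape of the windows.

**Theorem 3.2** *Let $\kappa\ge1$.*

*(i) If $\kappa<\sqrt{d-1}$, then $\varepsilon_n^\kappa(f)\ge cn^{-2/(d+4)}$ for every density $f$. For compactly supported $f$, this holds for all $\kappa$ and $d$.*

*(ii) If $\kappa\ge\sqrt{d-1}$, then $\varepsilon_n^\kappa(f)=o(n^{-2/(d+4)})$ for every positive $C^2$ density that has integrable derivatives up to order two and a finite moment of some order $q>d$.*

So scalar bandwidths improve the rate for all such densities when $d\le2$, and for no density when $d\ge3$. In $\mathbb R^3$, ellipsoids of axis ratio $\sqrt2$ restore the improvement, and rounder ones do not. The same threshold is classical for elliptic equations in nondivergence form (Gilbarg and Serrin, 1956). It also appears in the recurrence of elliptic random walks (Georgiou, Menshikov, Mijatović and Wade, 2016). Our radial test functions are borrowed from those subjects.

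**Corollary 3.1** *Unless $d=1$ and $\mathbf EX^2=\infty$, we have $n^{4/(d+8)}\varepsilon_n(f)\to\infty$.*

Thus Abramson's pointwise rate can hold in $L_1$ only on the line, and only for densities of infinite variance.

The lower bounds also apply to bandwidth selection. By conditioning, they hold when $h$ is computed from an independent pilot sample. Suppose next that $h$ is selected among $N$ given functions, using the sample itself. Changing one observation changes each $L_1$ error by at most $2/n$, so the bounded difference inequality shows that the expected error is at least $\varepsilon_n(f)-\sqrt{2\log N/n}$.

Example 3 of Berlinet, Biau and Rouvière (2005) is a square root law on $[0,1]$. By Theorem 3.2, no estimate of the form (1.1) improves on $n^{-2/5}$ for any density on that interval. Their balloon estimate, by contrast, reaches $\log n/\sqrt n$ for linear densities there.

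Our upper bounds use bandwidths that depend on $f$, and we do not address how to attain them from the data. Our lower bounds do not cover unrestricted dependence of the bandwidth on the whole sample.

## 4 Examples

**Example 1** For the standard normal density,
$$\varepsilon_n(f)\asymp\begin{cases}n^{-2/5}(\log n)^{-1/10}&\text{if }d=1,\\ (n\log\log n)^{-1/3}&\text{if }d=2,\\ n^{-2/(d+4)}&\text{if }d\ge3.\end{cases}$$

**Example 2** Let $f(x)\propto\langle x\rangle^{-\nu-d}$, the Student density with $\nu>0$ degrees of freedom, up to scale. Then
$$\varepsilon_n(f)\asymp\begin{cases}n^{-2\nu/(5\nu-1)}&\text{if }d=1\text{ and }\nu>1,\\ (n\log n)^{-1/3}&\text{if }d=2,\\ n^{-2/(d+4)}&\text{if }d\ge3.\end{cases}$$
On the line, the exponent equals $4/9$ at $\nu=2$, exactly where the variance becomes infinite.

**Example 3** For the Cauchy density, $\varepsilon_n(f)\asymp n^{-1/2}$. Here the square root law $h(y)=\langle y\rangle/2$ is exactly unbiased. This is suggested by the bias expansion of Hall (1990) and McKay (1993), all of whose terms vanish in this case.

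**Example 4** For $1<p<2$, consider the planar density
$$f(x)\propto|x|^{-2}\big(1+\log^2|x|\big)^{-p/2}.$$
Then
$$\varepsilon_n(f)\asymp n^{-(p-1)/p}+n^{-(p+1)/(3p+2)}.$$
The exponent $(p-1)/p$ increases with $p$, while $(p+1)/(3p+2)$ decreases. They agree at the golden ratio $p=(1+\sqrt5)/2$, where both equal $\theta_2$.

## 5 Proofs

We begin with the lower bounds, and write $J=J_n(H)$.

**Lemma 5.1** *Let $Q_j$ be countably many disjoint Borel sets, and let $\xi_j(y)=\mathbf P\{y+H(y)Z\in Q_j\}$. Then*
$$J\ge\frac14\sum_j\omega_n\big(\operatorname{Var}\xi_j(X)\big).$$

**Proof** We have $\int_{Q_j}f_{n,H}=n^{-1}\sum_i\xi_j(X_i)$. Let $S=\sum_i(\xi_j(X_i)-\mathbf E\xi_j(X))$ and $v=\operatorname{Var}\xi_j(X)$. Since $0\le\xi_j\le1$, we have $\mathbf ES^4\le nv+3n^2v^2$. By Hölder's inequality,
$$\mathbf E|S|\ge\frac{(\mathbf ES^2)^{3/2}}{(\mathbf ES^4)^{1/2}}\ge\frac{nv}{\sqrt{1+3nv}}\ge\frac n2\,\omega_n(v).$$
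Also, $\mathbf E|S-b|\ge\frac12\mathbf E|S|$ for every constant $b$. Hence $\mathbf E\int_{Q_j}|f_{n,H}-f|\ge\omega_n(v)/4$, and we sum over $j$. ∎

**Proof of Proposition 2.1** Take a single half-space $Q$ with $\mathbf P\{X\in Q\}=1/4$. By the symmetry of $Z$, $\xi\ge1/2$ on $Q$. If $J\le1/8$, then $\mathbf E\xi(X)\le3/8$ by (2.1), and so $\operatorname{Var}\xi(X)\ge1/256$. Lemma 5.1 gives the first inequality.

For the second, put $t=2\sqrt{a(H)}$ and $\bar p=r(4dt)^d$. If $\bar p>1/16$, then $a(H)\ge c$ and the first inequality suffices. So assume $\bar p\le1/16$, which forces $t<1$. By Markov's inequality, $E=E_0\cap\{h\le t\}$ has probability at least $1/4$.

Consider a grid of cubes $Q_j$ of side $4dt$, and let $Q_j'$ be the concentric cubes of side $(4d-2)t$. These fill a fraction $(1-1/(2d))^d\ge1/2$ of space. Averaging over translates, we find a grid for which the numbers $p_j=\mathbf P\{X\in E\cap Q'_j\}$ have sum at least $1/8$. Each $p_j$ is at most $\bar p$.

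We have $\xi_j=1$ on $E\cap Q_j'$. Since $\sum_j\xi_j=1$, all indices but at most one satisfy $\mathbf E\xi_j(X)\le1/2$, and for these $\operatorname{Var}\xi_j(X)\ge p_j/4$. Lemma 5.1 yields
$$J\ge\frac1{16}\Big(\frac18-\bar p\Big)\min\big(1,(n\bar p)^{-1/2}\big)\ge c\big(1+n\,a(H)^{d/2}\big)^{-1/2}.\qquad∎$$

**Proof of Proposition 2.2** Write $G(y)=\mathbf E\varphi(y+H(y)Z)-\varphi(y)$, so that (2.1) reads $\int Gf\le\|\varphi\|_\infty J$.

We use the following form of the mean value inequality. Suppose that $\Delta\psi\ge0$ for $|z|\le s$, and $\Delta\psi\ge\gamma$ for $|z|\le\min(s,1)$. Then the mean of $\psi$ on the sphere $|z|=s$ is at least
$$\psi(0)+\gamma\min(s^2,1)/(2d).\tag{5.1}$$
We apply this conditionally on $|Z|$, with $s=h(y)|Z|$, and note that $\min(s^2,1)\ge|Z|^2\min(h(y)^2,1)$.

(i) Let $\alpha=(d-1)/\kappa^2-1>0$ and $\varphi(x)=-\langle x\rangle^{-\alpha}$. Fix $y$ and put $A=H(y)H(y)^T/h(y)^2$. The largest eigenvalue of $A$ is 1, and its trace is at least $\alpha+2$. Therefore
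$$\operatorname{tr}\big(AD^2\varphi(x)\big)=\alpha\langle x\rangle^{-\alpha-2}\Big(\operatorname{tr}A-(\alpha+2)\frac{x^TAx}{\langle x\rangle^2}\Big)\ge\alpha(\alpha+2)\langle x\rangle^{-\alpha-4}.$$
Apply (5.1) to $\psi(z)=\varphi(y+H(y)z/h(y))$. This gives $G\ge0$ everywhere and $G\ge c\min(h^2,1)$ for $|y|\le r$. Hence $a(H)\le CJ$.

If instead $f$ vanishes for $|x|>b$, take $\varphi(x)=\min(|x|^2,2b^2+2)$. For $|y|\le b$ and all $w$,
$$\varphi(y+w)+\varphi(y-w)-2\varphi(y)\ge2\min(|w|^2,1).$$
Now $|H(y)Z|\ge h(y)|e\cdot Z|$ for some unit vector $e$. So $G(y)\ge\min(h(y)^2,1)\,\mathbf EZ_1^2$, and we conclude as before.

(ii) Let $g(s)=\langle s\rangle$ if $d=1$ and $g(s)=\log\langle s\rangle$ if $d=2$. The Laplacian of $g(|x|)$ is $\langle x\rangle^{-3}$ in the first case and $2\langle x\rangle^{-4}$ in the second. Take $\varphi(x)=g(\min(|x|,4R))$.

Let $|y|\le R$. A ball of radius $s\le3R$ about $y$ lies where $\varphi(x)=g(|x|)$, so (5.1) applies. On a sphere of radius $s>3R$ about $y$, we have $\varphi-\varphi(y)\ge g(2R)-g(R)\ge1/2$. Hence $G\ge0$ for $|y|\le R$, and $G\ge c\min(h^2,1)$ for $|y|\le r$. It follows that
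$$c\,a(h)\le g(4R)\,J-\int_{|y|>R}Gf.$$
For $d=1$, the bound $-G\le g(4R)\le CR$ finishes the proof.

For $d=2$, put $\lambda(y)=\max(|y|,h(y))$. Then
$$\mathbf P\{|y+h(y)Z|\le u\}\le Cu^2/\lambda(y)^2,\qquad u>0.\tag{5.2}$$
Indeed, this is trivial for $u\ge\lambda(y)/2$. For smaller $u$, the probability vanishes unless $h(y)\ge\lambda(y)/2$, and it is always at most $\pi\|K\|_\infty u^2/h(y)^2$. Since $\varphi(y)-\varphi(x)\le\log^+(4R/|x|)$, we obtain
$$-G(y)\le\int_0^{4R}\mathbf P\{|y+h(y)Z|\le u\}\frac{du}u\le C\frac{R^2}{|y|^2}.\qquad∎$$

**Proof of Proposition 2.3** Fix a scalar $h$. The function $\omega_n$ is increasing, concave, subadditive and 1-Lipschitz. It also satisfies $\omega_n(ts)\le\sqrt t\,\omega_n(s)$ for $t\le1$. Consequently, for nonnegative sequences,
$$b_j\le C\sum_ie^{-2|i-j|}b_i'\ \text{ for all }j\quad\Longrightarrow\quad\sum_j\omega_n(b_j)\le C'\sum_j\omega_n(b'_j).\tag{5.3}$$

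Let $Q_j=\{e^j\le|x|<e^{j+1}\}$ for $j\in\mathbb Z$. By (5.2) and the bound $|y+h(y)Z|\le2\lambda(y)$,
$$\xi_j(y)\le Ce^{-2|j-\log\lambda(y)|}.$$
Since $\sum_j\xi_j(y)=1$, we can choose measurably an index $i(y)$, within bounded distance of $\log\lambda(y)$, such that $\xi_{i(y)}(y)\ge c_1$ for a constant $c_1>0$. Put $\pi_j=\mathbf P\{i(X)=j\}$ and $m'_j=\mathbf E\xi_j(X)$.

At most $2/c_1$ indices have $m_j'>c_1/2$. For these, $\omega_n(\pi_j)\le n^{-1/2}\le CJ$. For all other indices, $\operatorname{Var}\xi_j(X)\ge c_1^2\pi_j/4$. Lemma 5.1 therefore gives $\sum_j\omega_n(\pi_j)\le CJ$.

Since $m'_j\le C\sum_ie^{-2|i-j|}\pi_i$, (5.3) gives $\sum_j\omega_n(m_j')\le CJ$. The numbers $m_j=\mathbf P\{X\in Q_j\}$ satisfy $\sum_j|m_j-m'_j|\le B(h)\le J$, so $\sum_j\omega_n(m_j)\le CJ$ as well. Finally, $\tau(e^j)\le\sum_{i\ge j}e^{-2(i-j)}m_i$. Apply (5.3) once more and take the infimum over $h$. ∎

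**Proof of Theorem 3.2(i)** Propositions 2.1 and 2.2(i) give $J^2+nJ^{2+d/2}\ge c$. Hence $J\ge cn^{-2/(d+4)}$. ∎

**Proof of Theorem 3.1** The rates are attained in Examples 3, 4 and 1 respectively, which are proved below. The lower bound follows from Proposition 2.1 if $d=1$, and from Theorem 3.2(i) if $d\ge3$.

Let $d=2$, $\theta=\theta_2$ and $p=(1+\sqrt5)/2$, so that $1/(1-\theta)=p$ and $\theta=(p+1)/(3p+2)$. Suppose that $\varepsilon_n\le\delta n^{-\theta}$ for all large $n$, where $0<\delta\le1$. The constants below do not depend on $\delta$. Put
$$\tau_L=\min\{\tau(e^j):j\in\mathbb Z,\ \log r\le j\le L\},$$
which tends to zero as $L\to\infty$.

If $L$ is large and $\tau_L>0$, Proposition 2.3 at sample size $\lceil1/\tau_L\rceil$ gives $L\tau_L\le C\delta\tau_L^\theta$. So $\tau_L\le C\delta L^{-p}$ for all large $L$. Now apply (2.3) with $R=e^j$, where $j$ attains $\tau_L$ and $L=n^{\theta/(p+1)}$. For large $n$,
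$$c\le C\delta^3n^{1-2\theta}\big(n^{-\theta}L+L^{-p}\big)=2C\delta^3\,n^{1-\theta(3p+2)/(p+1)}=2C\delta^3.$$
Thus $\delta$ cannot be arbitrarily small. ∎

**Proof of Corollary 3.1** For $d\ge3$, use Theorem 3.2(i). For $d\le2$, suppose that $n^{4/(d+8)}\varepsilon_n$ is bounded along a subsequence, and fix $\delta>0$.

If $d=1$ and $\mathbf EX^2<\infty$, then $\mathbf P\{|X|>R\}=o(R^{-2})$. Inequality (2.2) with $R=\delta\varepsilon_n^{-1/2}$ gives $c\le n^2\varepsilon_n^{9/2}(\delta+o(1))$.

If $d=2$, then $\sum_j\tau(e^j)<\infty$, so $\tau_L=o(1/L)$. Taking $L=\delta\varepsilon_n^{-1/2}$ and using (2.3) as above, we get $c\le n\varepsilon_n^{5/2}(\delta+o(1))$.

In both cases a small $\delta$ gives a contradiction. ∎

We turn to the upper bounds. Given a positive continuous function $\ell$, called the *scale*, we write $u\prec w$ if $u$ is smooth and
$$|\partial^\beta u|\le C_\beta\,w\,\ell^{-|\beta|}\quad\text{for every multi-index }\beta.$$
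Such relations may be multiplied, and each differentiation costs a factor $\ell^{-1}$. If $u>0$ and $u\prec u$, then $u^s\prec u^s$ for every real $s$.

The next lemma is a version, with an $L_1$ remainder, of the bias expansion of Hall (1990) and McKay (1993).

**Lemma 5.2** *Let $k\ge1$ and $0<h\le\ell$. Let $v:\mathbb R^d\to\mathbb R^d$ satisfy $v\prec h$ and $\|Dv\|\le1/2$. Let $u\in C^k$ satisfy $|\partial^\beta u|\le F\ell^{-|\beta|}$ for $|\beta|\le k$, where $F$ is integrable. Then, for all $\varphi\in C_c^\infty$,*
$$\Big|\int\varphi(y+v(y))u(y)\,dy-\sum_{|\beta|<k}\frac{(-1)^{|\beta|}}{\beta!}\int\varphi\,\partial^\beta(v^\beta u)\Big|\le C\|\varphi\|_\infty\int F\,(h/\ell)^k,$$
*where $C$ depends only on $k$, $d$ and the constants in $v\prec h$.*

**Proof** Put $\Phi_s(y)=y+sv(y)$ for $0\le s\le1$. By Taylor's formula, the difference to be bounded equals
$$\sum_{|\beta|=k}\frac k{\beta!}\int_0^1(1-s)^{k-1}\int\big((\partial^\beta\varphi)\circ\Phi_s\big)\,v^\beta u\,dy\,ds.$$
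The map $\Phi_s$ is proper. Since $Dv\prec1$ and $\det D\Phi_s\ge2^{-d}$, the entries $b_{ij}$ of $(D\Phi_s)^{-1}$ satisfy $b_{ij}\prec1$. For $\psi\in C_c^\infty$ and $w\in C^1$, the chain rule and integration by parts give
$$\int\big((\partial_j\psi)\circ\Phi_s\big)\,w=-\int(\psi\circ\Phi_s)\sum_i\partial_i(b_{ij}w).$$
Apply this $k$ times, starting from $w=v^\beta u$. The result is the integral of $\varphi\circ\Phi_s$ against a function bounded by $CFh^k\ell^{-k}$. ∎

**Lemma 5.3** *Suppose that, for almost every $y$, the inequality $|x-y|\le h(y)$ implies $1/2\le h(x)/h(y)\le2$ and $f(y)\le Af(x)$. Then, with $C$ depending only on $A$ and $K$,*
$$J_n(h)\le B(h)+C\int\min\Big(f,\sqrt{f/(nh^d)}\Big).$$

**Proof** Only observations within distance $2h(x)$ of $x$ contribute to $f_{n,h}(x)$. The hypotheses therefore give $f_h(x)\le Cf(x)$ and $\operatorname{Var}f_{n,h}(x)\le Cf(x)/(nh(x)^d)$. The quantity $\mathbf E|f_{n,h}(x)-f_h(x)|$ is at most $2f_h(x)$, and also at most the standard deviation. ∎

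The next lemma prescribes the product $h^2f$ and then corrects it to any order. For constant $U$, the first correction is that of Jones, McKay and Hu (1994).

**Lemma 5.4** *Let $k\ge1$, and let $f,U$ be positive with $f\prec f$ and $U\prec U$. Put $\eta=U/(f\ell^2)$. There are $\eta_0>0$ and $C$, depending only on $k$, $K$ and the constants in these two relations, such that $\sup\eta\le\eta_0$ implies*
$$\varepsilon_n(f)\le C\Big(\int|\Delta U|+\int f\eta^{k+1}+n^{-1/2}\int f^{(d+2)/4}U^{-d/4}\Big).$$

**Proof** Let $c_j=\mathbf EZ_1^{2j}/(2j)!$ and
$$\mathcal N(u)=\sum_{j=2}^k\frac{c_j}{c_1}\Delta^{j-1}\big(u^jf^{1-j}\big).$$
Assume $\eta\le1$. If $u,\tilde u\prec U$ and $u-\tilde u\prec w$, then factoring $u^j-\tilde u^j$ shows that $\mathcal N(u)-\mathcal N(\tilde u)\prec w\eta$.

Define $u_0=0$ and $u_{i+1}=U-\mathcal N(u_i)$. By induction, $u_{i+1}-u_i\prec U\eta^i$. Thus $u=u_k$ satisfies
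$$u-U\prec U\eta,\qquad u+\mathcal N(u)-U\prec U\eta^k.$$
For small $\eta_0$ we have $U/2\le u\le2U$. Then $h=\sqrt{u/f}$ satisfies $h\prec h$ and $h/\ell\le\sqrt{2\eta}$. Decreasing $\eta_0$, we may assume that $h\le\ell$, $|\nabla h|\le1/2$ and $h|\nabla\log f|\le1$. Lemma 5.3 then applies with $A=e^2$ and produces the last term of the bound.

For the bias, apply Lemma 5.2 to $f$ at order $2k+2$, with $v=hZ$, and average over $Z$. Since $K$ is radial, the odd orders vanish and the terms of order $2j$ sum to $c_j\Delta^j(h^{2j}f)$. Taking the supremum over $\|\varphi\|_\infty\le1$ gives
$$\int\big|f_h-f-c_1\Delta\big(u+\mathcal N(u)\big)\big|\le C\int f\eta^{k+1}.$$
Finally, $|\Delta(u+\mathcal N(u)-U)|\le CU\eta^k\ell^{-2}=Cf\eta^{k+1}$. ∎

We also need cutoff functions. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For $R\ge4$, put
$$W(x)=\chi(|x|/R),\quad\rho=R\qquad(d=1),$$
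$$W(x)=\chi(\log|x|/\log R),\quad\rho=\log R\qquad(d\ge2).$$
Then $W=1$ for $|x|\le\sqrt R$, $W=0$ for $|x|\ge R$, and $W\prec1$ at scale $\langle x\rangle$, uniformly in $R$.

For a matrix field $A$, let $\mathcal DA=\sum_{i,j}\partial_i\partial_jA_{ij}$. Set $M=1$ if $d=1$, and otherwise
$$M(x)=\langle x\rangle^{2-d}\Big(I-\frac{d-2}{d-1}\cdot\frac{|x|^2I-xx^T}{\langle x\rangle^2}\Big).$$

**Lemma 5.5** *The matrix $M(x)$ is positive definite with eigenvalue ratio at most $\max(1,d-1)$, and $\int|\mathcal D(WM)|\le C/\rho$. In particular, $\int|\Delta W|\le C/\rho$ for $d\le2$.*

**Proof** The case $d=1$ follows by scaling. Let $d\ge2$ and $s=|x|$. The radial and tangential eigenvalues of $M$ are
$$\lambda_1=\langle s\rangle^{2-d},\qquad\lambda_2=\lambda_1\Big(1-\frac{d-2}{d-1}\frac{s^2}{\langle s\rangle^2}\Big)\in\Big[\frac{\lambda_1}{d-1},\lambda_1\Big].$$
The divergence of $M$ is the radial field of magnitude $\lambda_1'+(d-1)(\lambda_1-\lambda_2)/s=0$. Hence
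$$\mathcal D(WM)=\operatorname{div}(M\nabla W)=s^{1-d}\big(s^{d-1}\lambda_1W'\big)'.$$
The function $s^{d-1}\lambda_1W'=\rho^{-1}(s/\langle s\rangle)^{d-2}\chi'(\rho^{-1}\log s)$ has total variation at most $C/\rho$, because $s/\langle s\rangle$ is monotone and bounded. ∎

**Proof of Theorem 3.2(ii)** Fix $R\ge4$. Choose a smooth positive $g$, close enough to $1/f$ in $C^2(\{|x|\le R\})$ that $fg\ge1/2$ on this ball and $\rho\int|\mathcal D((fg-1)WM)|\le1$. Put
$$S=(I+\rho\,gWM)^{1/2}.$$
This field is smooth, equals $I$ outside a compact set, and has axis ratio at most $\kappa$. By Lemma 5.5, $\int|\mathcal D(fS^2)|\le C$, independently of $R$. Moreover $\det S\ge1$, and $\det S\to\infty$ pointwise as $R\to\infty$. By dominated convergence,
$$\gamma_R=\int\langle y\rangle^q\frac{f(y)}{\det S(y)}\,dy\longrightarrow0\qquad(R\to\infty).$$

Take $H=tS$ with $t$ small. Extend the map $f\mapsto f_H$ linearly to $L_1$, and let $T_tu=t^{-2}(u_{tS}-u)$. Apply Lemma 5.2 with $\ell=1$, $h=t$ and $v=tSZ$, and average over $Z$. Order 2 shows that
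$$\|T_tu\|_1\le C_S\|u\|_{W^{2,1}}\qquad\text{for }u\in C^2\cap W^{2,1}.$$
Order 3 shows that $T_tu\to\frac12\mathbf EZ_1^2\,\mathcal D(uS^2)$ in $L_1$ as $t\to0$, for $u\in C_c^\infty$. Since $C_c^\infty$ is dense in $W^{2,1}$, the same limit holds for $u=f$. Hence $B(tS)\le Ct^2$ for $t\le t_0(R)$, with $C$ independent of $R$.

If $t\sup\|S\|\le1$, a change of variables gives
$$\int\langle x\rangle^q\operatorname{Var}f_{n,H}(x)\,dx\le\frac{C\gamma_R}{nt^d}.$$
Since $\langle x\rangle^{-q}$ is integrable, the Cauchy–Schwarz inequality yields $J_n(tS)\le Ct^2+C\sqrt{\gamma_R/(nt^d)}$. With $t=(\gamma_R/n)^{1/(d+4)}$, we obtain
$$\limsup_{n\to\infty}n^{2/(d+4)}\varepsilon^\kappa_n(f)\le C\gamma_R^{2/(d+4)}.$$
Let $R\to\infty$. ∎

**Proof of Examples 1 and 2** *Lower bounds.* For $d\ge3$, use Theorem 3.2(i). For $d\le2$, use (2.2) or (2.3) with

- $R=\sqrt{2\log n}$ for the normal density;
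- $R=n^{1/\nu}$ for the planar Student density;
- $R=r(2/\varepsilon_n)^{1/\nu}$ for the univariate Student density.

In each case $\tau(R)\le\mathbf P\{|X|>R\}\le C\varepsilon_n$. So $n^2\varepsilon_n^5R\ge c$ if $d=1$, and $n\varepsilon_n^3\log R\ge c$ if $d=2$. These are the stated bounds.

*Upper bound for the univariate Student density.* Apply Lemma 5.4 with $\ell=\langle x\rangle$ and $U=\delta(R^2+x^2)^{(1-\nu)/2}$. Here $U\prec U$ uniformly in $\delta$ and $R\ge1$, and
$$\eta\le C\delta\min(1,\langle x\rangle/R)^{\nu-1}.$$
Fix $k$ with $(k+1)(\nu-1)>\nu$, and then fix $\delta$ small. The first two integrals in the lemma are $O(R^{-\nu})$. The third is at most $CR^{(\nu-1)/4}\int\langle x\rangle^{-1-\nu/2}$. Take $R=n^{2/(5\nu-1)}$.

*The remaining upper bounds.* Let $\ell_0=1/\langle x\rangle$ for the normal density and $\ell_0=\langle x\rangle$ for the Student density, and put $w=f\ell_0^2$. At scale $\ell_0$ we have $f\prec f$ and $w\prec w$, so $\int|\Delta w|\le C$. The functions $f^{1/2}\ell_0^{-d/2}$ and $f^{(d+2)/4}$ are integrable. For $d\ge3$, Lemma 5.4 with $k=1$ and $U=n^{-2/(d+4)}w$ gives the result.

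For $d\le2$, take $R=\sqrt{\log n}/10$ in the normal case and $R=n^{1/(200\nu)}$ in the planar Student case. With $\Lambda=n^{1/100}$, we have $\rho\le C\Lambda w$ on $\{|x|\le R\}$. Set
$$U=b(w+\rho W),\qquad b=(n^2\rho^d)^{-1/(d+4)}\le n^{-1/3}.$$
Then $|\partial^\beta U|\le C_\beta\Lambda U\ell_0^{-|\beta|}$. At scale $\ell=\ell_0/\Lambda$ we therefore have $U\prec U$ uniformly in $n$, and $\eta\le Cb\Lambda^3\to0$.

Apply Lemma 5.4 with $k=1$. The first term is $O(b)$ by Lemma 5.5, and the second is $O(b^2\Lambda^6)=O(b)$. Since $U\ge b\rho$ for $|x|\le\sqrt R$ and $U\ge bw$ everywhere, the third is at most
$$Cn^{-1/2}b^{-d/4}\Big(\rho^{-d/4}+\int_{|x|>\sqrt R}f^{1/2}\ell_0^{-d/2}\Big).$$
The last integral is $O(e^{-R/5})$ in the normal case and $O(R^{-\nu/4})$ in the planar Student case. The third term is thus $O(n^{-1/2}(b\rho)^{-d/4})=O(b)$, and $b$ has the stated order. ∎

**Proof of Example 3** Let $h(y)=\langle y\rangle/2$. Write $x=\tan u$ and $y=\tan(u+t)$, with $u$ and $u+t$ in $(-\pi/2,\pi/2)$. Then
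$$f_h(x)=\frac2\pi\int K\Big(\frac{2\sin t}{\cos u}\Big)\cos(u+t)\,dt.$$
The range of integration contains the symmetric interval $|t|<\pi/2-|u|$. On the rest of the range $|\sin t|\ge\cos u$, so the integrand vanishes there. We may therefore replace $\cos(u+t)$ by its even part $\cos u\cos t$, which gives
$$f_h(x)=\frac{\cos^2u}\pi=f(x).$$
Lemma 5.3 now yields $J_n(h)\le Cn^{-1/2}\int\langle x\rangle^{-3/2}$. The lower bound is Proposition 2.1. ∎

**Proof of Example 4** The variable $T=\log|X|$ has density $m(t)\propto\langle t\rangle^{-p}$.

*Upper bound.* For $L\ge1$ and a small fixed $\delta\le1/2$, take
$$h(x)=|x|\,s(\log|x|),\qquad s(t)=\delta\Big(\frac{1+t^2}{L^2+t^2}\Big)^{p/4},$$
with $h(0)$ arbitrary. Identify $\mathbb R^2$ with $\mathbb C$. By rotation invariance, $Y$ is radially distributed, and $\log|Y|$ has the law of $T+\log|1+s(T)Z|$. So $B(h)$ is the $L_1$ distance between the density of this variable and $m$.

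At scale $\langle t\rangle$ we have $m\prec m$, $s\prec s$ and $\log|1+s(t)z|\prec s$, uniformly in $L$, $\delta$ and $|z|\le1$. For small $\delta$, the univariate Lemma 5.2 therefore applies with $v(t)=\log|1+s(t)Z|$.

The moments $\mu_j(s)=\mathbf E(\log|1+sZ|)^j$ are smooth and even on $[-1/2,1/2]$. Since $\log|\cdot|$ is harmonic away from the origin, $\mu_1=0$. By evenness, both $\mu_2(s)-s^2\mathbf EZ_1^2$ and $\mu_3(s)$ are $s^4$ times a smooth function of $s$. Lemma 5.2 at order 4, averaged over $Z$, gives
$$B(h)\le C\int\Big(|(m\mu_2(s))''|+|(m\mu_3(s))'''|+ms^4\langle t\rangle^{-4}\Big)\le C\int\Big(|(ms^2)''|+ms^4\langle t\rangle^{-2}\Big).$$
Here $ms^2\propto(L^2+t^2)^{-p/2}$ and $ms^4\langle t\rangle^{-2}\propto\langle t\rangle^{p-2}(L^2+t^2)^{-p}$. Since $p>1$, it follows that $B(h)\le CL^{-p-1}$.

The functions $\log s$ and $\log m$ are Lipschitz, uniformly in $L$ and $\delta$, so Lemma 5.3 applies for small $\delta$. In the variable $t$, its integral is at most $C\int\min(m,n^{-1/2}\sqrt m/s)$. Moreover,
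$$\sqrt m/s\le C\big(L^{p/2}\langle t\rangle^{-p}+\langle t\rangle^{-p/2}\big).$$
Splitting the integral at $|t|=n^{1/p}$, we get
$$\varepsilon_n\le C\big(L^{-p-1}+n^{-1/2}L^{p/2}+n^{-(p-1)/p}\big).$$
Take $L=n^{1/(3p+2)}$.

*Lower bound.* We have $\tau(e^t)=\int_t^\infty e^{-2(u-t)}m(u)\,du\asymp t^{-p}$ for $t\ge1$. The terms $j\ge n^{1/p}$ in Proposition 2.3 give $\varepsilon_n\ge cn^{-(p-1)/p}$. Inequality (2.3) with $\log R=\varepsilon_n^{-1/(p+1)}$ gives $n\varepsilon_n^{(3p+2)/(p+1)}\ge c$ for large $n$. ∎
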